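# On the exact worst case of some practical algorithms for the maximum clique problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch and bound with greedy coloring is the standard way of finding maximum cliques in practice. The worst case size of its search tree was only known to lie between $\Omega(2^{n/5})$ and $O(2^n)$. We prove that the tree has $O((1+\sqrt2)^{n/2})=O(1.5538^n)$ nodes under every branching rule, and that this base is exact for the algorithms MCQ, MCR and MCS of Tomita and coauthors. For the algorithm of Carraghan and Pardalos, with the vertices ordered once, the exact base is the golden ratio. In the worst case, all four algorithms are therefore exponentially slower than listing every maximal clique. If their branching rules are kept, neither the chromatic number nor the Lovász number brings the base below $\sqrt{1+\sqrt2}$. Some polynomial time bounding function does so if and only if the vertex cover number can be approximated in polynomial time within a constant factor smaller than 2.

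*Keywords:* Maximum clique, Branch and bound, Worst case analysis, Greedy coloring, Vertex cover

## 1. Introduction

The maximum clique algorithms with good proven running times are not the ones used in practice. Züge and Carmo [25] drew attention to this separation, and to the lack of any analysis of the practical algorithms. They gave an average case bound on random graphs that applies to all of them, and ranked them by experiment.

We determine the exponential growth rate of the worst case of several of these algorithms. The rate depends on how well the bounding function approximates the vertex cover number of the complement graph. Counting the candidate vertices gives no approximation, and leads to the base $(1+\sqrt5)/2\approx1.6180$. Greedy coloring gives a factor 2 approximation, and leads to the base $\sqrt{1+\sqrt2}\approx1.5538$.

In Section 2 we review what was known about the worst case and explain what makes it hard to analyze.

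In Section 3 we prove upper bounds valid for every branching rule (Theorem 1). We then prove matching lower bounds for the branching rules of cp [3], mcq [21], mcr [20] and mcs [22] (Theorem 2 and Corollary 2). The lower bounds hold however ties are broken.

In Section 4 we ask how these algorithms could be improved. With their branching rules, beating greedy coloring by a polynomial time bounding function is equivalent to beating the factor 2 for vertex cover (Theorem 3). In contrast, a simple change of branching rule does lower the base.

### 1.1. Definitions and notation

The neighborhood of $v$ in a graph $G$ is $\Gamma(v)$, and the complement of $G$ is $\overline G$. We write $\omega$, $\alpha$, $\chi$ and $\tau$ for the clique, independence, chromatic and vertex cover numbers. The Lovász number $\vartheta$ satisfies $\omega(G)\le\vartheta(\overline G)\le\chi(G)$ and is additive over disjoint unions [10]. When $G$ is the input graph, $n=|V(G)|$ and $\omega(K)$ means $\omega(G[K])$, with $\omega(\emptyset)=0$.

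A *degree order* lists the vertices by nonincreasing degree. A *smallest-last order* is built from its end, by repeatedly deleting a vertex of minimum degree in the remaining graph. Once the remaining graph is regular, we allow it to be listed in any order, as happens in [20,22]. Ties are arbitrary in both orders.

A *greedy coloring* processes the vertices in some order and gives each the least positive integer not used on its neighbors. In a *greedy coloring with repairs*, the following step may be applied right after a vertex $p$ receives color $i$. Suppose that $p$ has exactly one neighbor $w$ in a class $i_1<i$, and that some class strictly between $i_1$ and $i$ has no neighbor of $w$. Then $w$ moves to the first such class $i_2$, and $p$ moves to class $i_1$. This is the Re-NUMBER step of [22].

## 2. The worst case of exact algorithms for the maximum clique problem

All maximal cliques of a graph can be listed in time $O(3^{n/3})=O(1.4423^n)$ [23]. Algorithms designed for their analysis do much better. For instance, that of Xiao and Nagamochi [24] takes time $1.1996^n n^{O(1)}$.

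For the algorithms bounded by coloring, Lavnikevich [13] proved the lower bound $\Omega(2^{n/5})$, about $1.149^n$, using joins of 5-cycles. His measurements on these graphs grow like $1.43^n$ for mcq, but only like $2^{n/5}$ for mcr and mcs. Further families of hard instances appear in [1]. To our knowledge, no larger base has been proved for these algorithms, and no upper bound with base below 2. It was thus conceivable that mcs outperforms [24] even in the worst case.

The closest upper bound we know of is due to Naderi, Buchanan and Walteros [15]. They show that LP-based branch and bound on a suitable integer program visits $O(1.62^d n)$ nodes on graphs of degeneracy $d$.

### 2.1. Methodological remarks

The usual analysis of branching algorithms [5] relies on reduction rules to remove vertices with very few non-neighbors. The algorithms studied here have no such rules. They may branch on a vertex adjacent to all others, so the usual recurrence gives only $2^n$. Our upper bound is in the spirit of measure and conquer [5], but its measure involves the size of the best clique found so far and the true clique number of the subproblem.

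For the lower bound we join two graphs. The first has many large cliques. The second has a large gap between chromatic number and clique number, which prevents pruning while the first is explored. Complements of triangle-free graphs are the known source of such gaps [7]. The difficulty is that degree-based orders would have the algorithm branch on the second graph first. We reverse this preference by adding an arbitrarily small proportion of extra vertices. One of them is forced to be the first pivot, a device also used for the Bron–Kerbosch algorithm in [11].

## 3. A worst case analysis of branch and bound algorithms

We use the scheme of [2,25].

```
MaxClique(G, Q, K, C)
1  if K = ∅ then
2      if |Q| > |C| then C ← Q
3  else if |Q| + upper-bound(G, K) > |C| then
4      choose a pivot v ∈ K
5      C ← MaxClique(G, Q ∪ {v}, K ∩ Γ(v), C)
6      C ← MaxClique(G, Q, K − {v}, C)
7  return C
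```

The first call is MaxClique$(G,\emptyset,V(G),\emptyset)$. The value of upper-bound, called the *bound* of the call, is an integer that is at least $\omega(K)$. Bounds and pivots may depend on the earlier history of the execution. Any instance of the scheme is a *BB algorithm*. Each call returns a clique of size $\max\{|C|,|Q|+\omega(K)\}$.

The calls made by an algorithm $\mathcal A$ are the nodes of its *search tree* $T_{\mathcal A}(G)$. A node *branches* if it reaches line 4, and then lines 5 and 6 give its left and right children. The root and its successive right children form the *spine*. The *base* of $\mathcal A$ is

$$\gamma(\mathcal A):=\limsup_{n\to\infty}\ \max_{|V(G)|=n}|T_{\mathcal A}(G)|^{1/n}.$$

When each node takes polynomial time, this is also the base of the worst case running time.

### 3.1. An upper bound for every branching rule

For $0<r\le1$, we call a bound $b$ an *$r$-bound* if

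$$b\le r|K|+(1-r)\,\omega(K).$$

Since $\tau(\overline G[K])=|K|-\omega(K)$, this says that $|K|-b$ is at least a fraction $1-r$ of that vertex cover number. The bound $|K|$ is a 1-bound.

Let $\lambda(r)$ be the unique $\lambda>1$ such that

$$\lambda^2=2+\lambda^{-1/r}.$$

The function $\lambda(r)$ is continuous and strictly increasing, and

$$\lambda(1/2)=\sqrt{1+\sqrt2},\qquad \lambda(1)=\frac{1+\sqrt5}{2}.$$

Also, $\lambda(1/5)$ is the real root of $x^3=x^2+1$, because $x^7-2x^5-1=(x^3-x^2-1)(x^4+x^3-x^2+1)$.

In this subsection we fix $r\in[1/5,1]$ and put $\lambda=\lambda(r)$, $y=\lambda^{-1/r}<1$ and $c=(1+y)/y$. From $\lambda(1/5)\le\lambda\le\lambda(1)$ we get

$$2+y=\lambda^2,\qquad 1+y=\lambda^2-1\le\lambda,\qquad \lambda^{-1}+\lambda^{-3}\le1. \tag{1}$$

Consider a node, and let $t=|C|-|Q|$ at the time it is called. For a partition $(U,M)$ of its set $K$, with empty parts allowed, define the *weight*

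$$W:=\lambda^{|U|}\,c^{|M|}\,y^{\,t-\omega(U)}.$$

The partition exists only in the analysis. The vertices of $M$ are accounted for as if they were adjacent to all others.

**Lemma 1.** *Let $x$ be a branching node whose subtree uses only $r$-bounds, and let $N$ be the number of branching nodes in this subtree. For every partition $(U,M)$ of $K$ we have $N\le cW-1$.*

**Proof.** Since $x$ branches and $\omega(K)\le\omega(U)+|M|$,

$$t<r|K|+(1-r)\omega(K)\le r|U|+\omega(U)+|M|.$$

Hence $W\ge(\lambda y^r)^{|U|}(cy)^{|M|}=(1+y)^{|M|}\ge1$.

Let $v$ be the pivot. If $v\in U$, let $d$ be the number of its non-neighbors in $U-\{v\}$. We choose partitions for the left and right children so that their weights satisfy $W_1\le a_1W$ and $W_2\le a_2W$, with the following factors.

| Case | $a_1$ | $a_2$ |
|---|---|---|
| $v\in M$ | $1/(1+y)$ | $y/(1+y)$ |
| $v\in U$, $d=0$ | $1/\lambda$ | $y/\lambda$ |
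| $v\in U$, $d=1$ | $1/\lambda^2$ | $(1+y)/\lambda^2$ |
| $v\in U$, $d\ge2$ | $1/\lambda^3$ | $1/\lambda$ |

For the left child take $(U\cap\Gamma(v),M\cap\Gamma(v))$. Here $t$ decreases by one. If $v\in M$, then $M$ loses a vertex, so the weight is multiplied by at most $1/(cy)=1/(1+y)$. If $v\in U$, then $U$ loses $d+1$ vertices and $\omega(U)$ drops by at least one, so the weight is multiplied by at most $\lambda^{-d-1}$.

For the right child, $t$ does not decrease.

- If $v\in M$, delete $v$ from $M$. The factor is at most $1/c$.
- If $d=0$, delete $v$ from $U$. This lowers $\omega(U)$ by one, so the factor is at most $y/\lambda$.
- If $d=1$, delete $v$ from $U$ and move its non-neighbor from $U$ to $M$. The new first part is $U\cap\Gamma(v)$, whose clique number is at most $\omega(U)-1$. The factor is at most $\lambda^{-2}cy$.
- If $d\ge2$, delete $v$ from $U$. The factor is at most $1/\lambda$.

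By (1), each row satisfies $a_1+a_2\le1$ and $a_1,a_2\le1/(1+y)=1-1/c$.

We now use induction on $|K|$. If both children branch, then

$$N\le1+(cW_1-1)+(cW_2-1)\le cW-1.$$

If only child $i$ branches, then $N\le cW_i\le cW-W\le cW-1$. If neither branches, then $N=1\le c-1\le cW-1$. □

The weight can be much larger than $\lambda^{|K|}$ while the best known clique is still small. The order of lines 5 and 6 takes care of this.

**Theorem 1.** *Let $1/5\le r\le1$, and let $\mathcal A$ be a BB algorithm that uses only $r$-bounds outside the spine. Then, whatever its pivots, $|T_{\mathcal A}(G)|=O(\lambda(r)^n)$.*

**Proof.** We show by induction on $|K|$ that $N\le c\lambda^{|K|}-1$ for every branching node outside the spine. Let the pivot $v$ have $d$ non-neighbors in $K-\{v\}$, and take $a_1,a_2$ from the corresponding row of the table.

If the left child branches, its subtree has at most $ca_1\lambda^{|K|}-1$ branching nodes, by induction. If $d\ge2$, the same holds for the right child with $a_2$.

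Suppose that $d\le1$. After line 5 we have $|C|\ge|Q|+1+\omega(K\cap\Gamma(v))$. Give the right child the partition in which $U=K\cap\Gamma(v)$ and $M$ consists of the $d$ non-neighbors of $v$. Then $t-\omega(U)\ge1$ at that child, so its weight is at most

$$\lambda^{|K|-1-d}c^dy=a_2\lambda^{|K|}.$$

If it branches, Lemma 1 gives at most $ca_2\lambda^{|K|}-1$ branching nodes in its subtree. The three cases at the end of the proof of Lemma 1, with $\lambda^{|K|}$ in place of $W$, complete the induction.

The left children of the spine nodes have at most $n-1,n-2,\dots,0$ candidates, respectively. A subtree with $N$ branching nodes has $2N+1$ nodes, so the theorem follows by summing a geometric series. □

The next lemma extends the known inequality $\chi(G)\le(n+\omega(G))/2$ to the colorings that the algorithms actually use.

**Lemma 2.** *Sort the vertices of a graph by nondecreasing color in a greedy coloring, with or without repairs. The number of colors in any initial segment $K$ of this list is a $1/2$-bound.*

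**Proof.** We claim that throughout the coloring, a vertex that is alone in its class is adjacent to every vertex of higher color. A greedy step clearly preserves this.

Consider a repair, and assume the claim held before $p$ was colored. The class $i_2$ is nonempty and has no neighbor of $w$, so *the class $i_1$ is not a singleton*. Hence coloring $p$ and repairing creates no new singleton class. The vertex $p$ has a neighbor in every class below $i_1$. The vertex $w$ is adjacent to the singletons below $i_1$ by the claim, and to those between $i_1$ and $i_2$ by the choice of $i_2$. So the claim is preserved.

Suppose that $K$ meets $b$ classes, and that $a$ of them meet it in exactly one vertex. Only the last of the $b$ classes can be incomplete in $K$, so these $a$ vertices form a clique. Thus $|K|\ge2b-a\ge2b-\omega(K)$. □

Outside the spine, the algorithms mcq, mcr, mcs, dyn [12] and bbmc [19] all work as follows. At each left child they color $K$ greedily, with repairs in the case of mcs. They then take pivots by nonincreasing color, and use the highest remaining color as the bound.

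**Corollary 1.** *The search trees of* mcq, mcr, mcs, dyn *and* bbmc *have $O((1+\sqrt2)^{n/2})$ nodes. The same holds for every BB algorithm whose bound is always at most the number of colors in some greedy coloring of $G[K]$.*

### 3.2. Matching lower bounds

We call a BB algorithm *sequential* if it first computes a degree order or a smallest-last order, takes the last vertex as the pivot of the root, and follows one of these rules outside the spine.

- **(S1)** The pivot is the last vertex of $K$ in the initial order.
- **(S2)** Each left child colors $K$ greedily in the order inherited from its parent, and then sorts $K$ by color. Right children keep the order of their parent. The pivot is always the last vertex.
- **(S3)** As in (S2), except that each coloring processes the vertices in the initial order, and may use repairs.

The definition places no restriction on the bounds. The algorithm cp, with its order computed once, follows (S1) with bound $|K|$. As published, mcq and mcr follow (S2), and mcs follows (S3). The variants in [18], which also color at the root, satisfy Corollary 1, but we do not claim the lower bounds for them.

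**The instances.** Fix $r\in[1/6,1]$, and again put $\lambda=\lambda(r)$ and $y=\lambda^{-1/r}$. Let $F$ be a graph on $q\ge1$ vertices, and let $k>30$ and $g\ge q+k$ be integers. Define

$$s=2^{k+1},\qquad u=sg,\qquad m=\frac{ku}{2},\qquad e=\left\lfloor\frac{(m+1)y}{2+y}\right\rfloor .$$

Let $h$ be the least multiple of $q$ with $rh\ge e+4u$. As $e\le(m+1)/3\le ku/4$, we have

$$h\le e/r+24u+q\le3ku. \tag{2}$$

For $j=ig+l$, with $0\le i<k$ and $0\le l<g$, put $d_j=2^{i+1}(g+l)$. These numbers double every $g$ steps, and

$$2g\le d_j<u,\qquad d_{j+1}\ge d_j+2,\qquad d_0+\dots+d_j<2gd_j. \tag{3}$$

We build a graph $H$ from four disjoint parts.

- The set $R$ has $h$ vertices and induces $h/q$ disjoint copies of $F$.
- The set $P$ has $2m$ vertices and induces a perfect matching, whose edges we call *pairs*. It is split into *blocks* $B_0,\dots,B_{kg-1}$ of $s/2$ pairs each.
- The set $D$ is independent and has $4u$ vertices, arranged in a circle.
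- The vertex $z$ is adjacent exactly to $D$.

To finish, go through $R,B_0,B_1,\dots$ in this order while advancing around the circle. Join each vertex of $R$ to the next vertex of $D$, and each vertex of $B_j$ to the next $d_j$ vertices of $D$.

The instance is $G=\overline H$. It has $n=2m+h+4u+1\ge ku$ vertices, and $\Gamma(z)=R\cup P$ in $G$. By (2),

$$2m+e/r\ \ge\ n-30u\ \ge\ (1-30/k)\,n. \tag{4}$$

A list of vertices of $R\cup P$ is *tidy* if it has its vertices of $R$ first, then those of $B_0$, then those of $B_1$, and so on.

**Lemma 3.** *Every degree order and every smallest-last order of $G$ ends with $z$ and is tidy on $R\cup P$.*

**Proof.** We count degrees in $H$, so that large degrees come last. The edges to $D$ are distributed cyclically. By (2) and (3), the number of neighbors of a vertex of $D$ in $R\cup B_0\cup\dots\cup B_j$ is therefore at most

$$\left\lceil\frac{h+2ud_j}{4u}\right\rceil\le\frac{d_j}{2}+\frac{3k}{4}+1<d_j. \tag{5}$$

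The vertices of $R$ have degree at most $q<d_0$, and those of $B_j$ have degree $d_j+1$. Every vertex other than $z$ has degree at most $u$, while $z$ has degree $4u$. This settles degree orders, and shows that a smallest-last order deletes $z$ first.

Suppose that since then only vertices of $P$ have been deleted, and let $B_j$ be the last block with a remaining vertex. Its remaining vertices have degree at least $d_j$. By (3) and (5), all other remaining vertices have degree less than $d_j$. So the remaining graph is not regular, and the next vertex deleted lies in $B_j$. □

A *frontier set* is a set $K=R\cup B_0\cup\dots\cup B_{j-1}\cup S$ with $\emptyset\ne S\subseteq B_j$. If $\pi(K)$ is the number of pairs meeting $K$, then

$$\omega(K)=\frac hq\,\alpha(F)+\pi(K). \tag{6}$$

The left child of the root has candidate set $R\cup P$. We call it a *frontier node*, and give the same name to each child of a frontier node whose candidate set is a frontier set.

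**Lemma 4.** *In a sequential algorithm run on $G$, the pivot of a branching frontier node lies in the last block meeting $K$. Consequently, each of its children is a frontier node or has candidate set $R$.*

**Proof.** For (S1) this follows from Lemma 3. For (S2) and (S3), sublists of tidy lists are tidy. It thus suffices to show that coloring a tidy list and sorting by color gives a tidy list.

The set $R$ is colored first. In $G$, a vertex $p\in P$ is adjacent to all other vertices of $R\cup P$ except its partner. So $p$ joins the class of its partner if the partner is already colored, and opens a new class otherwise. Every lower class consists of neighbors of $p$. A repair at $p$ would therefore need a singleton class $i_1$, which the proof of Lemma 2 excludes. Hence the classes after those of $R$ are the intersections of the pairs with $K$, in the order of their blocks.

Finally, passing to a child removes the pivot and possibly its partner, and both lie in the same block. □

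**Lemma 5.** *If a sequential algorithm $\mathcal A$ has bound at least $\omega(K)+rh$ at every frontier node, then*

$$|T_{\mathcal A}(G)|\ge\lambda(r)^{(1-30/k)n}/n .$$

**Proof.** Let $X\subseteq P$ contain one vertex from each of $m-e$ pairs, so that $X$ is a clique of $G$. Start at the left child of the root. Go left when the pivot is in $X$, and right otherwise. Along this path, $z\in Q$ and $Q-\{z\}\subseteq X\subseteq Q\cup K$.

At each frontier node of the path, $|Q|$ plus the bound is at least

$$1+(m-e)+\omega(R)+rh\ >\ m+\omega(R)+4u\ \ge\ \omega(G).$$

The last inequality holds because $\omega(P)=m$ and $\omega(D\cup\{z\})=4u$. So each of these nodes branches. By Lemma 4, the path reaches a node with $K=R$ and $Q=X\cup\{z\}$. Different sets $X$ give different nodes.

The integer $e$ is a mode of the binomial distribution with parameters $m$ and $y/(2+y)$, so it has probability at least $1/(m+1)$. The number of sets $X$ is therefore

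$$\binom me2^{m-e}\ \ge\ \frac{(2+y)^m\,y^{-e}}{m+1}\ =\ \frac{\lambda^{2m+e/r}}{m+1},$$

and (4) finishes the proof. □

We also treat a strengthening of coloring due to Li and Quan [14]. In a proper coloring of $G[K]$, a family of color classes is *inconsistent* if no clique meets all of them. A *MaxSAT bound* is the number of colors minus the number of families in some collection of disjoint inconsistent families. The empty collection gives the ordinary coloring bounds, including $\chi(G[K])$.

**Theorem 2.** *Let $\mathcal A$ be a sequential algorithm, and consider its bounds outside the spine.*

1. *If $1/5\le r\le1$ and they are all at least $\lfloor r|K|+(1-r)\omega(K)\rfloor$, then $\gamma(\mathcal A)\ge\lambda(r)$.*
2. *If they are all MaxSAT bounds, then $\gamma(\mathcal A)\ge\sqrt{1+\sqrt2}$.*
3. *If they are all at least $\lfloor\vartheta(\overline G[K])\rfloor$, then $\gamma(\mathcal A)\ge\sqrt{1+\sqrt2}$.*

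**Proof.** Suppose that for some $F$ and $r'\in[1/6,1]$, the hypothesis of Lemma 5 holds with parameter $r'$ for all $k$ and all large $g$. Letting $g$ and then $k$ grow gives $\gamma(\mathcal A)\ge\lambda(r')$. Since $\lambda$ is continuous, it suffices to make $r'$ approach $r$ in the first statement and $1/2$ in the others.

For the first statement, let $F$ be complete. By (6), frontier sets satisfy $|K|-\omega(K)\ge(1-1/q)h$. So the bound exceeds $\omega(K)$ by at least $r(1-1/q)h-1$. For any $r'<r$, this is at least $r'h$ when $q$ and $g$ are large.

For the second, let $\varepsilon>0$ be small. By Erdős [4], there is a graph $F$ with girth greater than $1/\varepsilon$ and $\alpha(F)\le\varepsilon q$. Every color class of $G[K]$ lies within $R$ or within $P$, and has at most two vertices. Thus any $a$ classes, with union $Y$, satisfy

$$a\ge|Y\cap R|/2+\omega(Y\cap P). \tag{7}$$

We claim that if they form an inconsistent family, then

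$$a-1\ge(1/2-\varepsilon)|Y\cap R|+\omega(Y\cap P). \tag{8}$$

If $H[Y\cap R]$ has a cycle, then $\varepsilon|Y\cap R|\ge1$, and (8) follows from (7). Otherwise $H[Y\cap R]$ is bipartite, so $\omega(Y\cap R)\ge|Y\cap R|/2$. Then (8) follows from $a-1\ge\omega(Y)=\omega(Y\cap R)+\omega(Y\cap P)$.

Add (8) over the inconsistent families and (7) for the remaining classes. The bound is at least $(1/2-\varepsilon)h+\pi(K)$, which by (6) is at least $\omega(K)+(1/2-2\varepsilon)h$.

For the third statement, we use the graphs of Frankl and Rödl [6], as analyzed by Kleinberg and Goemans [9]. For every $\varepsilon>0$ they provide a graph $F$ with $\alpha(F)\le\varepsilon q$ and $\vartheta(F)\ge(1/2-\varepsilon)q$. By additivity, $\vartheta(H[K])\ge(1/2-\varepsilon)h+\pi(K)$. So the bound is at least $\omega(K)+(1/2-3\varepsilon)h$ for large $g$. □

The first statement shows that the base in Theorem 1 is optimal for every $r\in[1/5,1]$. For the named algorithms we obtain the following.

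**Corollary 2.** *However ties are broken, and with the order of* cp *computed once,*

$$\gamma(\mathsf{cp})=\frac{1+\sqrt5}{2},\qquad \gamma(\mathsf{mcq})=\gamma(\mathsf{mcr})=\gamma(\mathsf{mcs})=\sqrt{1+\sqrt2}.$$

## 4. Comparing bounding and branching strategies

### 4.1. Arbitrary polynomial time bounds

Theorem 2 rules out particular improvements on greedy coloring. We now consider all polynomial time ones at once. A *bounding function* assigns an integer $b(G,K)\ge\omega(K)$ to every graph $G$ and set $K\subseteq V(G)$. Statement 1 below lets an algorithm use such a function together with any colorings it likes.

**Theorem 3.** *The following statements are equivalent.*

1. *There are a polynomial time bounding function $b$ and a sequential algorithm $\mathcal A$, with all bounds at least $\min\{b(G,K),\chi(G[K])\}$, such that $\gamma(\mathcal A)<\sqrt{1+\sqrt2}$.*
2. *For some constant $\rho<2$, a polynomial time algorithm computes from every graph $J$ a number $L$ with $L\le\tau(J)\le\rho L$.*
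3. *There is a polynomial time bounding function such that every BB algorithm using it has base less than $\sqrt{1+\sqrt2}$.*

**Proof.** Assume statement 2. Apply the algorithm to $\overline G[K]$ and put $b(G,K)=|K|-\lceil L\rceil$. This is at least $\omega(K)$, and it is an $r$-bound for $r=\max\{1/5,\,1-1/\rho\}<1/2$. Theorem 1 gives statement 3. Statement 3 implies statement 1 by taking rule (S1).

Now assume statement 1. Choose a rational $r\in[1/4,1/2)$ and an integer $k>30$ with $\gamma(\mathcal A)<\lambda(r)^{1-30/k}$. There is an $n_0$ such that the conclusion of Lemma 5 fails for all graphs with at least $n_0$ vertices. Put $\varepsilon=(1/2-r)/2\le1/8$.

Let $F$ be a triangle-free graph on $q\ge1$ vertices, and build $G$ from $F$ with $g=q+k+n_0$. Since $k$ and $s$ are constants and $y$ is a fixed algebraic number, this takes polynomial time. There are at most $kg2^s=O(q)$ frontier sets. We can therefore compute in polynomial time

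$$\beta:=\frac qh\,\min_K\,\bigl(b(G,K)-\pi(K)\bigr),$$

where $K$ ranges over the frontier sets. By (6), $\beta\ge\alpha(F)$.

Suppose that $\alpha(F)\le\varepsilon q$. By Lemma 5, some frontier node has bound less than

$$\omega(K)+rh\ \le\ \pi(K)+(1/2-\varepsilon)h.$$

Since $F$ is triangle-free, $\chi(G[K])\ge\pi(K)+h/2$. So it is $b(G,K)$ that is this small, and $\beta<(1/2-\varepsilon)q$.

Assume in addition that $\tau(F)\ge q/2$, and put $L_F=\max\{q/2,\ q-\beta\}\le\tau(F)$. If $\alpha(F)>\varepsilon q$, then $\tau(F)<(1-\varepsilon)q\le(2-2\varepsilon)L_F$. If $\alpha(F)\le\varepsilon q$, then

$$\tau(F)\le q\le\frac{L_F}{1/2+\varepsilon}\le(2-2\varepsilon)L_F .$$

Finally, let $J$ be any graph. Delete the vertices of a maximal family of disjoint triangles, say $\ell$ triangles, and call the result $J'$. The theorem of Nemhauser and Trotter [16] gives in polynomial time an integer $p\ge0$ and an induced subgraph $F$ of $J'$ with $\tau(J')=p+\tau(F)$ and $\tau(F)\ge|V(F)|/2$. The graph $F$ is triangle-free. Put $L=2\ell+p+L_F$, where $L_F=0$ if $F$ has no vertices. Then

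$$L\le\tau(J)\le3\ell+p+\tau(F)\le(2-2\varepsilon)L,$$

which is statement 2. □

Khot and Regev [8] showed that approximating vertex cover within any constant factor below 2 is $\mathcal{NP}$-hard under the Unique Games Conjecture, and a recent preprint [17] removes this hypothesis. Granting that hardness result, the statements of Theorem 3 are false unless $\mathcal P=\mathcal{NP}$. Greedy coloring then already gives sequential algorithms the best base available from any polynomial time bounding function. Theorem 3 itself does not depend on [8] or [17].

### 4.2. Other branching rules and discussion

The restriction to sequential algorithms cannot be dropped. The pseudocode of maxclq [14] takes a pivot of minimum degree in the current graph $G[K]$. The classical recurrence for this rule carries over to BB algorithms, as follows.

**Theorem 4.** *Suppose that a BB algorithm always takes a pivot of minimum degree in $G[K]$, and that its bound is always at most the number of colors in a greedy coloring of $G[K]$. Then its base is at most $\xi<1.3803$, where $\xi>1$ satisfies $\xi^4=\xi^3+1$.*

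**Proof.** Call a node *easy* if $\overline G[K]$ has maximum degree at most 1. At an easy node and all its descendants, every greedy coloring has $\omega(K)$ colors. So such a node branches only if $C$ is improved in its subtree. There are at most $n$ improvements, each at depth at most $n$. Hence the subtree of an easy node has $O(n^2)$ nodes. Cut the tree at its topmost easy nodes.

Let $\kappa=4/5$. Give a component of $\overline G[K]$ on $\ell$ vertices the value 1 if $\ell\le2$, the value $\kappa\xi^\ell$ if it is a longer path, and the value $\xi^\ell$ otherwise. All values lie between 1 and $\xi^\ell$, and every path has value at most $\kappa\xi^\ell$. The value of a node is the product of the values of its components.

We check that the value of a branching node that is not easy is at least the sum of the values of its children. Only the component of the pivot changes. Note that $\kappa/\xi+\xi^{-3}<1$.

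- If the pivot has degree at least 3 in $\overline G[K]$, the sum is at most $\xi^{\ell-1}+\xi^{\ell-4}=\xi^\ell$.
- If its component is a cycle, the sum is at most $\kappa\xi^{\ell-1}+\xi^{\ell-3}<\xi^\ell$.
- If it is an inner vertex of a path with $\ell\ge4$, the sum is at most $\kappa^2\xi^{\ell-1}+\kappa\xi^{\ell-3}<\kappa\xi^\ell$.
- If it is the middle vertex of a path with $\ell=3$, the sum is $2<\kappa\xi^3$.

The cut tree therefore has at most $\xi^n$ leaves, and the whole tree has $O(n^2\xi^n)$ nodes. □

Table 1 collects the results.

**Table 1.** Worst case bases.

| Algorithm | Base |
|---|---|
| cp, ordered once | exactly $(1+\sqrt5)/2\approx1.6180$ |
| mcq, mcr, mcs | exactly $\sqrt{1+\sqrt2}\approx1.5538$ |
| dyn, bbmc | at most $1.5538$ |
| listing all maximal cliques [23] | $3^{1/3}\approx1.4422$ |
| maxclq, with degrees taken in $G[K]$ | at most $1.3803$ |

The experimental ranking of [25] also places maxclq ahead of mcq, mcr and mcs, and these ahead of cp. In the worst case, both differences are exponential. The refinements leading from mcq to mcr and mcs, although useful in experiments, leave the base unchanged.

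## 5. Conclusion

We have determined the worst case bases of cp, mcq, mcr and mcs. Bounding gives them an exponential gain over unpruned search, yet all four fall exponentially behind the enumeration of maximal cliques. With their branching rules, improving on greedy coloring in polynomial time is exactly as hard as improving on the factor 2 for vertex cover.

Our lower bounds concern sequential algorithms without reduction rules. It was remarked in [25] that a simple test disposes of the instances of [13]. Our instances have connected complements, so splitting the input into the components of its complement does not help. Our argument does not, however, cover algorithms that apply such tests at every node, or that learn bounds from solved subproblems.

The exact bases of dyn and maxclq remain open. So does the best base attainable with coloring bounds when the branching rule is unrestricted. By [13] and Theorem 4, it lies between $2^{1/5}$ and $1.3803$.
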